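# Sparse Recovery without Restricted Isometry for Self-Tuning Histograms

Claude

*Autonomous unpublished manuscript*

## Abstract

SpHist, proposed by Viswanathan, Jain, Laxman and Arasu, learns a histogram from range-query feedback by running orthogonal matching pursuit (OMP) over Haar wavelets. On a domain of size $r$, its design matrix has restricted condition number $\Omega(r)$ under every column scaling, so the standard recovery bounds are vacuous. We ask what effect the column scaling has on the algorithm, and give a sharp analysis in one dimension.

Given enough random queries, SpHist with its unnormalized columns recovers any $k$-bucket histogram exactly in $O(k\log(2r/k))$ steps, which is optimal. The reason is its bias towards wide wavelets, and the underlying guarantee fails if the columns are normalized. The bias also has a cost, for which we prove matching bounds. After $m$ steps on $N$ noiseless queries, the error on a histogram with few buckets scales as $1/(m\sqrt N)$, up to logarithms, for $m$ up to about $N^{1/4}$. On arbitrary data the worst-case root-mean-square error is of order $m^{-5/6}$. A one-line change of weights brings these rates arbitrarily close to $N^{-1}$ and $m^{-1}$.

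## 1. Introduction

A query optimizer needs to know how many records fall in a range, and it usually consults a histogram. A *self-tuning* histogram [2, 3] is built from query feedback records (QFRs), that is, from past queries and their observed cardinalities.

Viswanathan et al. [1] treat this as a learning problem. Their algorithm SpHist uses the fact that a histogram with few buckets is sparse in the Haar basis, and fits the feedback by OMP. It is the most accurate method in most of their experiments. They note that range queries violate the usual hypotheses of sparse recovery, and they leave its analysis open.

The pseudo-code of SpHist differs from textbook OMP in one notable way: it does not normalize the columns of the design matrix. A wide wavelet has a much longer column than a narrow one, so the greedy step strongly favours wide wavelets. In this paper we ask whether this bias helps or hurts. We attach an exponent $s$ to it, so that $s=1/2$ is SpHist and $s=-1/2$ is unit-norm scaling up to constant factors. Our contributions are as follows.

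*1. A guarantee without restricted isometry.* For every $s\in(0,1/2]$, OMP competes with any balanced dyadic histogram while using only a constant factor more coefficients (Theorem 1). We prove that its selections are confined to a small set fixed in advance. The result covers uniformly random ranges, with or without a cap on their width. It is false for $s<0$ (Proposition 6).

*2. Exact recovery.* A $k$-bucket histogram is recovered exactly in $O(k\log(2r/k))$ steps (Theorem 2). This is the order of its worst-case Haar sparsity.

*3. The value of feedback.* For fixed $k$, the error after $m$ steps on $N$ queries is of order $m^{-1}N^{-1/(1+2s)}$, up to logarithms, over an explicit range of $m$ (Theorems 2 and 4). Thus SpHist converges like $N^{-1/2}$ even though its feedback is exact.

*4. Arbitrary data.* The worst-case root-mean-square error after $m$ steps is of order $m^{-(2+s)/(2+2s)}$, which is $m^{-5/6}$ for SpHist (Theorems 3 and 5).

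**Outline:** Section 2 fixes notation. Section 3 states the algorithm and its guarantees, and Section 4 gives the lower bounds. Section 5 discusses related work and Section 6 concludes. The proofs are in the appendices.

## 2. Notation and Preliminaries

Let $r$ be a power of two and let $h_1,\dots,h_r\ge0$ be the frequencies of the attribute values. Put $M=\sum_i h_i$ and $H=r\max_i h_i$. We represent the data by its cumulative function $F(i/r)=h_1+\dots+h_i$ on the grid $\{0,1/r,\dots,1\}$. All functions are defined on this grid, and "linear" allows a constant term. A $k$-bucket histogram corresponds to an $F$ with $k$ linear pieces. We write $V(u)$ for the total variation of $u$, and $u'$ for its sequence of slopes.

**Workloads:** A range query is a pair of grid points $(x,y)$, with signed cardinality $F(y)-F(x)$. A workload is a symmetric distribution on such pairs. Let $p$ be its marginal and $\mathbb E$ the expectation under it. Put
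$$\langle u,v\rangle=\mathbb E[u(x)v(x)],\qquad Tu(x)=\mathbb E[u(y)\mid x],$$
$$B(u,v)=\tfrac12\,\mathbb E\big[(u(x)-u(y))(v(x)-v(y))\big]=\langle u,v-Tv\rangle .$$
Let $B_N$ be the same average over $N$ independent training queries, and let $B_\infty=B$.

A workload is *$\kappa$-regular* if $1/(\kappa r)\le p\le\kappa/r$ and, for all $u$ and $j\ge1$,
$$V(T^ju)\le\kappa e^{-j/\kappa}\,\mathbb E|u|,\qquad V((T^ju)')\le\kappa e^{-j/\kappa}\,V(u).\tag{1}$$
If the two endpoints are independent, then $Tu$ is constant and (1) is automatic. The *uniform workload* has independent uniform endpoints. The uniform distribution on ranges of width at most a fixed $a>0$ is also regular (Appendix A.1). It is a version of the Uniform Query Model of [1].

**Haar wavelets and hats:** For a dyadic interval $K=[l,u]$ with $|K|\ge2/r$, let $\Lambda_K$ be the hat function supported on $K$ with value 1 at the midpoint. Put
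$$\alpha_K(f)=f\big(\tfrac{l+u}2\big)-\tfrac12\big(f(l)+f(u)\big).$$
We add the *ramp* $2x$, with coefficient $(f(1)-f(0))/2$, and give it width 1. The hats and the ramp are the *atoms*. Every function has the Faber–Schauder expansion $f=f(0)+\sum_K\alpha_K(f)\Lambda_K$. The cumulative functions of the orthonormal Haar vectors are exactly $(\sqrt r/2)\,|K|^{1/2}\Lambda_K$.

**Failure of restricted isometry:** The indicator of the point $1/2$ equals $\Lambda_{[0,1]}-\frac12\sum_K\Lambda_K$, summed over the intervals with endpoint $1/2$. Under the uniform workload its squared $B$-norm is at most $1/r$, while that of $\Lambda_{[0,1]}$ is about $1/12$. So under any column scaling, the ratio of the extreme restricted eigenvalues at sparsity $2\log_2r$ is $\Omega(r)$.

**Conventions:** The constants $c,C>0$ and those hidden in $\lesssim$ depend only on $s$ and $\kappa$. We assume $r\ge C$. The failure probability is $\xi\in(0,1)$, and $\lambda=\log(r/\xi)$. The data is fixed before the queries are drawn. For $N=\infty$, our upper bounds hold with certainty.

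If $u$ is linear on a closed grid interval $I$, with end values $a,b$, then
$$\mathbb E[u^2\mathbf 1_I]\gtrsim|I|(a^2+b^2).\tag{2}$$
This follows from $\sum_{i=0}^t(a+(b-a)i/t)^2\ge t(a^2+b^2)/6$.

## 3. Method

### 3.1 Problem Formulation

> **Algorithm 1: SpHist$_s$ with threshold $\theta\ge0$**
>
> Start with $S_0=\emptyset$ and $F_0=0$. For $t=0,1,\dots$:
> 1. Let $R_t=F-F_t$. Give each atom the *score* $|K|^s|B_N(R_t,\Lambda_K)|$, and let $\tau_t$ be the largest score.
> 2. If $\tau_t\le\theta$, stop and output $F_t$.
> 3. Add an atom of largest score to $S_t$ to obtain $S_{t+1}$.
> 4. Let $F_{t+1}$ minimize $B_N(F-f,F-f)$ over $f$ in the span of $S_{t+1}$.

The algorithm sees $F$ only through the QFRs. Ties are broken arbitrarily. By the normal equations, selected atoms have score zero.

The case $s=1/2$ is the OMP stage of Algorithm 2 in [1], with the usual absolute value in the selection rule. We do not analyze the bucket-merging step that follows it there. After $m$ steps the output has at most $3m+1$ buckets.

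For an estimate with residual $R$, we study two errors:
$$\mathrm{err}_\infty=\max_{x,y}|R(x)-R(y)|,\qquad \mathrm{err}_2=B(R,R)^{1/2}.$$
The first is the largest error on any range. The second is the root-mean-square test error, up to a factor $\sqrt2$.

### 3.2 Comparison with Balanced Histograms

A *balanced partition* $\mathcal P$ divides $[0,1]$ into closed dyadic *cells* of length at least $1/r$, with adjacent lengths differing by a factor of at most 2. Let $F_{\mathcal P}$ be the linear interpolant of $F$ at the cell endpoints. It is the histogram with these buckets and their true counts. Let $\Delta$ be the largest cell length, and put
$$\rho=\max_{J\in\mathcal P}|J|^{1+s}\max_J|F-F_{\mathcal P}|,\qquad
\nu=\Big(\sum_{J}(\Delta/|J|)^{s+1/2}\Big)^2+\sum_J\frac{(\Delta/|J|)^s}{|J|}.$$

**Theorem 1.** *Let $0<s\le1/2$ and let the workload be $\kappa$-regular. Let $\mathcal P$ be a balanced partition with $n$ cells and $\Delta\le c$, and let $N\ge C\nu\lambda$. With probability at least $1-\xi$, the following hold for every $\theta\ge C\rho$.*

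*(a) SpHist$_s$ stops within $Cn$ steps.*

*(b) Every selected atom has width at least $c\min_J|J|$.*

*(c) The final residual satisfies $|R(x)-\mathbb ER|\le C\theta|J|^{-1-s}$ for every cell $J$ and every $x\in J$.*

See Appendix A.2 for the proof. The algorithm does not know $\mathcal P$, so we may choose it to suit the data. The hypotheses on $s$ and on the workload remain in force for the rest of this section.

The idea of the proof is as follows. OMP may skip an atom and select its descendants, so the fitted space is usually not a spline space. However, at each atom lying inside a cell, the residual has either zero coefficient or zero correlation, up to approximation and sampling errors. This yields a local energy estimate. If no selection is more than $D$ levels below $\mathcal P$, then every deeper atom has score $O(D2^{-sD})\tau_t$, plus small terms. For $s>0$ and a large constant $D$, such an atom is never selected.

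### 3.3 Histograms with $k$ Buckets

**Theorem 2.** *Let the data be a $k$-bucket histogram. Each of the following holds with probability at least $1-\xi$.*

*(a) If $N\ge C\lambda k^2(r/k)^{1+2s}$, then SpHist$_s$ with $\theta=0$ outputs $F$ exactly within $Ck\log(2r/k)$ steps.*

*(b) Let $\Gamma=(cN/(k^2\lambda))^{1/(1+2s)}$ and $Ck\log r\le m\le k\Gamma^s$. For a threshold determined by $H,m,\Gamma$ and $r$, SpHist$_s$ stops within $m$ steps with*
$$\mathrm{err}_\infty\le\frac{CH}{m\Gamma}.$$
*The output is exact if $m\Gamma\ge Cr$.*

See Appendix A.3 for the proof.

- The number of steps in (a) is optimal for $2\le k\le r/4$. Put one bucket boundary at an odd multiple of $1/r$ in each of $k-1$ disjoint dyadic intervals of length about $1/k$. This creates $\Omega(k\log(r/k))$ nonzero coefficients.
- Part (b) allows $N\ll r$. For fixed $k$ and $s=1/2$, it gives error $O(H\sqrt{\lambda/N}/m)$.

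### 3.4 Arbitrary Data

**Theorem 3.** *Let the data be arbitrary, let $C\le m\le r$, and let $N\ge C\lambda m^2\log m$. With probability at least $1-\xi$, SpHist$_s$ with a suitable $\theta\asymp Mm^{-2-s}$ stops within $m$ steps with*
$$\mathrm{err}_2\le CMm^{-(2+s)/(2+2s)}.$$

See Appendix A.4 for the proof.

## 4. Lower Bounds

In this section the workload is uniform. The proofs are in Appendix B.

### 4.1 Tightness of the Rates

**Theorem 4.** *Let $0<s\le1/2$. There is a two-bucket histogram, depending only on $r$, with the following property. Let $m\ge1$, $N\ge2$ and $\bar m=Cm\log N$. Suppose that $\bar m\le N^{s/(1+2s)}$ and $\bar mN^{1/(1+2s)}\le r$. Then, with probability at least $1-1/N$, each of the first $m$ iterates has*
$$\mathrm{err}_\infty\ge\frac{H}{\bar m\,N^{1/(1+2s)}}.$$

The cause is the second endpoint of a query. Queries that end near an unresolved bucket boundary have their other endpoints scattered over the domain. There they look like noise, and wide wavelets fitted to that noise outscore the narrow wavelet that is needed.

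**Theorem 5.** *Let $0<s\le1/2$, $N=\infty$, $m\ge C$ and $r\ge Cm^2$. There is data on which each of the first $m$ iterates has $\mathrm{err}_2\ge cMm^{-(2+s)/(2+2s)}$.*

### 4.2 Normalized Columns

**Proposition 6.** *Let $-1/2\le s<0$, $N=\infty$ and $q=\lfloor cr^{|s|/2}\rfloor$. There are data, a balanced partition with $O(\log r)$ cells, and a query with the following properties. The conclusion of Theorem 1 would bound the error on this query by $O(q)$ after $O(\log r)$ steps. The actual error is at least $q^2/2$ throughout the first $q$ steps. The same holds for exactly unit-norm columns, with $s=-1/2$ in these bounds.*

### 4.3 Comparison of the Weightings

- With $s=1/2$, the rate $Mm^{-5/6}$ beats equi-width histograms. Those have $\mathrm{err}_2\gtrsim Mm^{-1/2}$ on a spike in the middle of a bucket.
- With $s=1/2$ and $C\lambda r^{4/3}\le N\le r^2$, exact recovery of two buckets takes $r/\sqrt N$ steps in the worst case, up to logarithmic factors.
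- As $s\downarrow0$, the exponents of $N$ in Theorem 2(b) and of $m$ in Theorem 3 both tend to $-1$. No learner can beat $\mathrm{err}_\infty\asymp H/N$ on four-bucket histograms when $r\gg N$, because the training endpoints are likely to miss a given hat of width $c/N$.

## 5. Related Work

Self-tuning histograms were introduced in [2], and ISOMER [3] fits them by maximum entropy. SpHist is from [1], and we know of no earlier analysis of it. Later theory gives sample complexity bounds [4] and regret bounds [5] for other selectivity estimators. Wavelet histograms originate in [6]. Workload-aware versions for special classes of range queries [7, 8] are computed from the data itself.

Tropp's exact recovery condition [9] confines OMP to a given support. We also argue by confinement, but to a larger set, and we use the normal equations to obtain it. The theorems of Zhang [10] and of Cohen, Dahmen and DeVore [11] rest on restricted isometry. Zhang's general bound on the number of steps is at least the sparsity times a restricted condition number, and so is $\Omega(r)$ here. See [12] for this quantity as a barrier for general designs. Siegel and Xu [13] and Li and Siegel [14] need no conditioning. They bound the error by entropy numbers of the dictionary's convex hull. For hats these decay only polynomially, so they do not give exact recovery in few steps. With more vanishing moments, integrated wavelets become a stable system [15], but this excludes the Haar basis.

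Our energy estimate adapts the cutoff and superapproximation method of Nitsche and Schatz [16]. Localization of spline projections on graded meshes is also classical [17]. The difference here is that the fitted space is spanned by an arbitrary subset of hierarchical hats. Diening, Kreuzer and Stevenson [18] prove instance optimality of a greedy finite element method whose spaces always include the ancestors of each node. The partition used for Theorem 3 is of the type introduced by Birman and Solomyak [19].

## 6. Conclusions

Any positive exponent up to SpHist's own lets OMP recover histograms from range queries in an optimal number of steps, although restricted isometry fails badly. The size of the exponent then fixes the error rates, which improve as it decreases.

Our results are one-dimensional. The constants are not optimized and grow as $s\to0$, and we do not claim that the dependence on $k$ in Theorem 2(b) is tight. The endpoint $s=0$, noiseless exact recovery for $s<0$, and multi-dimensional histograms remain open.

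## References

1. R. Viswanathan, P. Jain, S. Laxman, A. Arasu. A learning framework for self-tuning histograms. arXiv:1111.7295.
2. A. Aboulnaga, S. Chaudhuri. Self-tuning histograms: building histograms without looking at data. SIGMOD, 1999.
3. U. Srivastava, P. Haas, V. Markl, M. Kutsch, T. Tran. ISOMER: consistent histogram construction using query feedback. ICDE, 2006.
4. X. Hu et al. Selectivity functions of range queries are learnable. SIGMOD, 2022.
5. F. Shen, D. Panigrahi, S. Roy. Selectivity estimation for linear queries via online learning. arXiv:2607.02895.
6. Y. Matias, J. Vitter, M. Wang. Wavelet-based histograms for selectivity estimation. SIGMOD, 1998.
7. M. Mathioudakis, D. Sacharidis, T. Sellis. A study on workload-aware wavelet synopses for point and range-sum queries. DOLAP, 2006.
8. S. Guha, H. Park, K. Shim. Wavelet synopsis for hierarchical range queries with workloads. VLDB Journal, 2008.
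9. J. Tropp. Greed is good: algorithmic results for sparse approximation. IEEE Trans. Inf. Theory, 2004.
10. T. Zhang. Sparse recovery with orthogonal matching pursuit under RIP. arXiv:1005.2249.
11. A. Cohen, W. Dahmen, R. DeVore. Orthogonal matching pursuit under the restricted isometry property. arXiv:1506.04779.
12. H. Lin, V. Mirrokni, D. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588.
13. J. Siegel, J. Xu. Optimal convergence rates for the orthogonal greedy algorithm. arXiv:2106.15000.
14. Y. Li, J. Siegel. Entropy-based convergence rates of greedy algorithms. arXiv:2304.13332.
15. D. Donoho. Nonlinear solution of linear inverse problems by wavelet–vaguelette decomposition. Appl. Comput. Harmon. Anal., 1995.
16. J. Nitsche, A. Schatz. Interior estimates for Ritz–Galerkin methods. Math. Comp., 1974.
17. M. Crouzeix, V. Thomée. The stability in $L_p$ and $W^1_p$ of the $L_2$-projection onto finite element function spaces. Math. Comp., 1987.
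18. L. Diening, C. Kreuzer, R. Stevenson. Instance optimality of the adaptive maximum strategy. arXiv:1306.0377.
19. M. Birman, M. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. Mat. Sbornik, 1967.

## Appendix A. Proofs of the Upper Bounds

### A.1 Ranges of Bounded Width Are Regular

Let $(x,y)$ be uniform on $\{|x-y|\le a\}$, where $a$ is a positive grid point. Constants here depend on $a$.

We have $Tu=P/Q$, where $P(x)=r^{-1}\sum_{|y-x|\le a}u(y)$ and $Q$ is the same sum for $u=1$. The function $Q$ is concave, has slopes in $\{0,\pm1\}$, and takes values in $[a,2]$. Since $p\propto Q$, the condition on $p$ holds.

Extending $u$ by zero, we have $P'(x)=u(x+a+1/r)-u(x-a)$. The product rule gives $V(Tu)\lesssim\mathbb E|u|$ and $V((Tu)')\lesssim V(u)+\max|u|$. As $T$ fixes constants,
$$V(Tu)\lesssim\min(\mathbb E|u|,\operatorname{osc}u),\qquad V((Tu)')\lesssim V(u).$$
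Some power $T^{j_0}$ with $j_0=O(1/a)$ has all entries at least $c/r$. Hence $\operatorname{osc}T^ju\lesssim e^{-cj}V(Tu)$ for $j\ge1$. Applying the displayed bounds to $T^{j-1}u$ gives (1).

### A.2 Proof of Theorem 1

Fix an integer $D\ge1$. The constants in Lemmas 7 and 8 do not depend on $D$.

An atom $K$ is *inner* if it is a hat contained in a cell $J$. Its *depth* is then $\log_2(|J|/|K|)$. The other $n$ atoms, including the ramp, are *outer*. Let $W$ consist of the outer atoms and the inner atoms of depth less than $D$. Then $|W|\le2^Dn$.

Divide each cell $J$ into *subcells* of length $\max(2^{-D}|J|,1/r)$. Let $\mathcal L$ be the space of functions that are linear on every subcell. It contains $F_{\mathcal P}$ and every atom of $W$.

We use two kinds of *test function* $v$, each with a width $w$:

- the inner hats $\Lambda_K$, with $w=|K|$;
- the nodal hats $\phi_y$, which are linear on cells and equal 1 at the cell endpoint $y$ and 0 at the others. Here $w$ is the length of the longest cell at $y$.

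In both cases $0\le v\le1$, $V(v)\le2$, $\Pr[v(x)\ne0]\lesssim w$ and $w\le\Delta$.

**Lemma 7.** *For each test function $v$ there is a function $f_v$ with $V(f_v)\lesssim w$ such that $\langle u,v\rangle=B(u,v+f_v)$ whenever $\mathbb Eu=0$. Moreover,*
$$\sum_K|\alpha_K(v)||K|^{-s}\lesssim w^{-s},\qquad\sum_K|\alpha_K(f_v)||K|^{-s}\lesssim w^{1-s}.$$

*Proof.* Put $f_v=\sum_{j\ge1}(T^jv-\mathbb Ev)$. By (1), the series converges, $V(f_v)\lesssim w$ and $V(f_v')\lesssim1$. The identity follows from $(I-T)(v+f_v)=v-\mathbb Ev$.

The hats of any one length $\ell$ satisfy $\sum|\alpha_K(f)|\le\min(V(f),\ell V(f'))$. Summing $\ell^{-s}\min(w,\ell)$ over dyadic $\ell$ gives the bound for $f_v$. The ramp contributes only $O(w)$.

The bound for $v$ is trivial for inner hats. A hat $K$ with $\alpha_K(\phi_y)\neq0$ is outer and has $y$ as an endpoint or midpoint. There are at most two such hats of each length, and by balance their lengths are at least $w$. All coefficients are at most 1 in absolute value, so the sum is $O(w^{-s})$. ∎

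**Lemma 8 (local energy estimate).** *Let $g\in\mathcal L$, and suppose that*

*(i) $w^s|\langle g,v\rangle|\le\tau$ for every test function $v$;*

*(ii) $|K|^s|\langle g,\Lambda_K\rangle|\le\zeta$ for every inner $K$ with $\alpha_K(g)\ne0$.*

*Put $\eta=D\tau+2^D\zeta$. Then for every cell $J$ and every $K\notin W$,*
$$|J|^{1+s}\max_J|g|\lesssim2^D\eta,\qquad |K|^s|\langle g,\Lambda_K\rangle|\lesssim2^{-sD}\eta .$$

*Proof.* Let $E_J=\mathbb E[g^2\mathbf 1_J]$, and let $G_J^2$ be the sum of $g^2$ over the subcell endpoints in $J$. By (2),
$$\max_J|g|\le G_J\lesssim2^{D/2}|J|^{-1/2}E_J^{1/2}.\tag{3}$$

Fix a cell $J_0$. For a cell $J$ that is $d$ positions away from $J_0$, put $\chi_J=8^{-d}$. Let $\chi$ be linear on each cell, equal to 1 on $J_0$, and falling by a factor 8 across each further cell. Thus $\chi_J\le\chi\le8\chi_J$ on $J$. Balance gives $|J|\ge2^{-d}|J_0|$. Since $1+2s\le2$,
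$$\sum_J\chi_J|J|^{-1-2s}\lesssim|J_0|^{-1-2s}.\tag{4}$$

We bound $\langle g,\chi g\rangle$ using the expansion
$$\chi g=\sum_y\chi(y)g(y)\phi_y+\sum_{K\text{ inner}}\alpha_K(\chi g)\Lambda_K .$$
On an inner $K=[l,u]$ the function $\chi$ is linear, so
$$\alpha_K(\chi g)=\chi\big(\tfrac{l+u}2\big)\alpha_K(g)-\tfrac14\big(\chi(u)-\chi(l)\big)\big(g(u)-g(l)\big).\tag{5}$$
Each cell $J$ therefore makes three contributions.

**Nodal terms:** By (i) and balance, these contribute $O(\tau\chi_J|J|^{-s}G_J)$.

**First term of (5):** It vanishes at depths $j\ge D$. At depth $j<D$, Cauchy–Schwarz gives $\sum_K|\alpha_K(g)|\lesssim2^{j/2}G_J$. By (ii), the contribution is at most a constant times
$$\zeta\chi_J|J|^{-s}G_J\sum_{j<D}2^{j(s+1/2)}\le2^D\zeta\chi_J|J|^{-s}G_J .$$

**Second term of (5):** At depth $j$ we have $|\chi(u)-\chi(l)|\lesssim2^{-j}\chi_J$. We also have
$$\sum_K|g(u)-g(l)|\lesssim2^{\min(j,D)/2}G_J .$$
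For $j\le D$ this is Cauchy–Schwarz. For $j>D$ the sum is at most the variation of $g$ on $J$, which is $O(2^{D/2}G_J)$. By (i) and $s\le1/2$, the contribution is at most a constant times
$$\tau\chi_J|J|^{-s}G_J\sum_{j\ge0}2^{-j(1-s)+\min(j,D)/2}\lesssim D\tau\chi_J|J|^{-s}G_J .$$

Adding the three bounds, and using (3), (4) and Cauchy–Schwarz,
$$\sum_J\chi_JE_J\le2\langle g,\chi g\rangle\lesssim\eta\sum_J\chi_J|J|^{-s}G_J\lesssim\eta\,2^{D/2}|J_0|^{-s-1/2}\Big(\sum_J\chi_JE_J\Big)^{1/2}.$$
Hence $E_{J_0}^{1/2}\lesssim\eta\,2^{D/2}|J_0|^{-s-1/2}$. With (3), this gives the first claim. If $K\subseteq J_0$ has depth at least $D$, then
$$|K|^s|\langle g,\Lambda_K\rangle|\lesssim|K|^{s+1/2}E_{J_0}^{1/2}\lesssim2^{-sD}\eta .\qquad∎$$

Put $e=F-F_{\mathcal P}$ and $A(g)=\max_J|J|^{1+s}\max_J|g|$.

**Lemma 9 (sampling).** *Let $\gamma>0$ and $N\ge C(\gamma,D)\nu\lambda$. With probability at least $1-\xi$, every $g\in\mathcal L$ and every test function $v$ satisfy*
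$$w^s\big|(B_N-B)(g+e,v+f_v)\big|\le\gamma(A(g)+\rho).$$

*Proof.* Expand $g$ in the nodal basis of the subcells. Split $e$ into its restrictions to the cells, rescaled to have absolute value at most 1. This writes $g+e$ as a combination of fixed functions $u$, at most $2^D+2$ for each cell $J$. Each has $|u|\le1$, is supported on $J$ and its neighbours, and has coefficient at most $(A(g)+\rho)|J|^{-1-s}$ in absolute value.

The quantity $B_N(u,v+f_v)$ is an average of independent bounded terms. The part involving $f_v$ has second moment $O(|J|w^2)$. For the part involving $v$ there are two cases.

- If $u$ and $v$ have disjoint supports, a nonzero term needs one endpoint in each support. By (1) with $j=1$, every set $Y$ satisfies $T\mathbf 1_Y\lesssim p(Y)$. So the second moment is $O(|J|w)$.
- Otherwise the second moment is $O(w)$. For each $v$ this occurs for $O(1)$ cells $J$, all with $|J|\gtrsim w$.

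There are $O(r^2)$ pairs $(u,v)$. By Bernstein's inequality and a union bound, each pair with second moment $\omega$ deviates by $O(\sqrt{\omega\lambda/N}+\lambda/N)$. So the left side of the claim is at most $O(2^D)(A(g)+\rho)$ times
$$\sqrt{\frac\lambda N}\sum_J\Big(\frac{\Delta}{|J|}\Big)^{s+1/2}+\frac\lambda N\sum_J\frac{(\Delta/|J|)^s}{|J|}+\sqrt{\frac{\lambda}{N\min_J|J|}}\ \le\ 2\sqrt{\frac{\nu\lambda}N}+\frac{\nu\lambda}N .\qquad∎$$

**Confinement:** Work on the event of Lemma 9, and suppose $S_t\subseteq W$. Put $g=F_{\mathcal P}-F_t-\mathbb ER_t\in\mathcal L$ and $A=A(g)$. Then $g+e=R_t-\mathbb ER_t$ has mean zero. By Lemma 7,
$$\langle g,v\rangle-B_N(R_t,v)=B_N(R_t,f_v)+(B-B_N)(g+e,v+f_v)-\langle e,v\rangle .$$
Expanding $v$ and $f_v$ in atoms, Lemma 7 also gives
$$w^s|B_N(R_t,v)|\lesssim\tau_t,\qquad w^s|B_N(R_t,f_v)|\lesssim\Delta\tau_t .$$
The definition of $\rho$ gives $w^s|\langle e,v\rangle|\lesssim\rho$. Therefore
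$$w^s|\langle g,v\rangle-B_N(R_t,v)|\le\zeta:=C_0(\rho+\Delta\tau_t)+\gamma(A+\rho).$$

An inner $K$ with $\alpha_K(g)\neq0$ belongs to $S_t$, so $B_N(R_t,\Lambda_K)=0$. Hence Lemma 8 applies with this $\zeta$ and with $\tau=O(\tau_t)+\zeta$. For a constant $C_1$ independent of $D$, we obtain
$$A\le C_1\big(D2^D\tau_t+4^D\zeta\big),\qquad \max_{K\notin W}\operatorname{score}(K)\le C_1\big(D2^{-sD}\tau_t+2^D\zeta\big).$$

Now choose the parameters in order.

1. Choose $D$ with $C_1D2^{-sD}\le1/4$.
2. Require $\gamma C_14^D\le1/2$. The first inequality then gives $A\le C_2(\tau_t+\rho)$, with $C_2$ independent of $\gamma$ and $\Delta$.
3. Take $\gamma$ and the bound $c$ on $\Delta$ so small that $C_12^D(C_0\Delta+\gamma C_2)\le1/4$.

The second inequality becomes
$$\max_{K\notin W}\operatorname{score}(K)\le\tau_t/2+C_3\rho .$$
Let $\theta\ge2C_3\rho$. If the algorithm does not stop, then $\tau_t>\theta$, so the right side is less than $\tau_t$. Thus $S_{t+1}\subseteq W$.

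By induction, all selections lie in $W$. They are distinct, which proves (a) and (b). At termination $\tau_t\le\theta$, so $A+\rho\lesssim\theta$, which proves (c). ∎

### A.3 Proof of Theorem 2

**Building balanced partitions:** Write $3I$ for the concentric triple of $I$. Suppose some dyadic intervals of length at least $2/r$ are *marked*, in such a way that whenever $I$ is marked, so is every longer $I'$ with $3I\subseteq3I'$. Then the maximal unmarked intervals form a balanced partition. Indeed, if adjacent cells had $|J'|\ge4|J|$, the marked parent $I$ of $J$ would satisfy $3I\subseteq3J'$, and $J'$ would be marked.

Fix dyadic lengths $1/r\le\delta\le\Delta$. Mark $I$ if $|I|>\Delta$, or if $|I|>\delta$ and $3I$ contains a bucket boundary. There are $O(k)$ cells of each length below $\Delta$. Hence
$$n\lesssim\Delta^{-1}+k\log(2\Delta/\delta),\qquad\nu\lesssim\Delta^{-2}+k^2(\Delta/\delta)^{1+2s}+k(\Delta/\delta)^s/\delta .$$
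A cell containing a boundary has length $\delta$, and $F$ is $H$-Lipschitz. So $\rho\le H\delta^{2+s}$, and $\rho=0$ if $\delta=1/r$.

**(a)** Take $\delta=1/r$ and $\Delta\asymp1/k$ with $1/r\le\Delta\le c$. Then $n\lesssim k\log(2r/k)$ and $\nu\lesssim k^2(r/k)^{1+2s}$. By Theorem 1 with $\theta=0$, the final residual is constant. It vanishes at 0, so it is zero.

**(b)** Let $C'$ be a large constant. Among dyadic lengths in $[1/r,1]$, let $\Delta$ be the smallest with $\Delta\ge C'/m$, and let $\delta$ be the smallest with $\delta\ge\Delta/\Gamma$.

Since $m\ge Ck\log r$, we have $\Delta\le c$, and the step bound of Theorem 1 is at most $m$. Since $m\le k\Gamma^s$,
$$\nu\lesssim m^2+k^2\Gamma^{1+2s}+km\Gamma^{1+s}\lesssim k^2\Gamma^{1+2s},$$
so the condition on $N$ holds.

If $\delta=1/r$, take $\theta=0$, and recovery is exact. This case includes $m\Gamma\ge2C'r$. Otherwise take $\theta=CH\delta^{2+s}$. Theorem 1(c) gives $\mathrm{err}_\infty\lesssim H\delta\lesssim H/(m\Gamma)$. ∎

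### A.4 Proof of Theorem 3

Scale so that $M=1$. For small $\beta\ge r^{-2-s}$, put $\Delta_0=\beta^{1/(2+s)}$ and $\delta_0=\beta^{1/(1+s)}$. Mark an interval $I$ of length at least $2/r$ if
$$|I|>\Delta_0\quad\text{or}\quad|I|^{1+s}\operatorname{mass}(3I)>\beta,$$
where the mass is the increase of $F$ over $3I\cap[0,1]$. Call the resulting balanced partition $\mathcal P_\beta$.

Since $F$ is monotone, $\rho\le\beta$. Cell lengths lie in $[\delta_0/2,\Delta_0]$. The masses of the triples at any one level sum to at most 3, and each cell has a marked parent. So there are $O(\ell^{1+s}/\beta)$ cells of length $\ell$. Summing over dyadic $\ell$ gives
$$n\lesssim\Delta_0^{-1},\qquad\nu\lesssim\Delta_0^{-2}\log(2/\Delta_0),\qquad\sum_J|J|^{-1-2s}\lesssim\delta_0^{-s}/\beta .$$
Theorem 1 with $\theta=C\beta$ now yields
$$\mathrm{err}_2^2\le2\,\mathbb E(R-\mathbb ER)^2\lesssim\beta^2\sum_J|J|^{-1-2s}\lesssim\beta\delta_0^{-s}=\delta_0 .$$
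Choose $\beta$ so that $\Delta_0=C'/m$, with $C'$ large. ∎

## Appendix B. Proofs of the Lower Bounds

For the uniform workload, $B$ is the covariance. Let $b$ be the grid point nearest to $1/3$. Then $rb$ is odd and $|b-1/3|=1/(3r)$. So for every dyadic $\delta\ge2/r$, the point $b$ is at distance at least $\delta/4$ from every multiple of $\delta$.

### B.1 Proof of Theorem 4

Take $F(x)=H\max(x-b,0)$. Let $\mu$ be the smallest power of two with $\mu\ge C'm\log N$. Let $\delta$ be the largest power of two with $\delta\le c'\mu^{-1}N^{-1/(1+2s)}$. Here $C'$ is large and $c'$ is small.

If the constant in $\bar m$ is large enough, the hypotheses give $\delta\ge2/r$ and $N\delta\ge C'\mu$. Call the dyadic intervals of length $1/\mu$ *blocks*. Each spans at least 16 grid steps.

Let $\mathcal G$ consist of the linear combinations of $1$, $F$ and at most $m$ atoms wider than $\delta$. Write $\sigma(g)^2=B(g,g)$. Every $g\in\mathcal G$ is linear between consecutive points of $\delta\mathbb Z\cup\{b\}$. By (2), if $Y$ is $[0,1]$ or one of its closed halves, and $a$ is any constant,
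$$\max_Y(g-a)^2\lesssim\delta^{-1}\,\mathbb E[(g-a)^2\mathbf 1_Y].\tag{6}$$

**Claim.** *For a fixed nonconstant $g\in\mathcal G$, with probability at least $1-2e^{-c\mu}$, some block $K$ has $|B_N(g,\Lambda_K)|\ge c\,\sigma(g)/\sqrt{\mu N}$. Here $c$ is absolute.*

**Choosing blocks:** Let $Y_0,Y_1$ be the closed halves of $[0,1]$. Put $v_i=\min_a\mathbb E[(g-a)^2\mathbf 1_{Y_i}]$, attained at $a_i$. Label the halves so that $v_0\le v_1$.

The function $g$ is linear on all but $3m+1\le\mu/8$ of the $\mu/2$ blocks in $Y_0$. For such a block, let $g_K$ be the value at its midpoint, which is also the mean over the block. Jensen's inequality gives $\sum_K(g_K-a_0)^2\le2\mu v_0$. So at least $\mu/4$ of these blocks have $(g_K-a_0)^2\le16v_0$. Call them *good*.

For a good block, put $d_K=\mathbb E[(g-g_K)^2\mathbf 1_{Y_1}]$. Then $d_K\ge v_1\ge v_0$, and
$$\sigma(g)^2\le\mathbb E(g-g_K)^2\le d_K+17v_0\le18d_K .$$

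**Counting queries:** Let $I_K$ index the training queries with $x_i$ in the interior of $K$ and $y_i\in Y_1$. Put $U_K=\sum_{i\in I_K}(g(y_i)-g_K)^2$.

Fix a set of $\mu/8$ good blocks. The sum of $U_K/d_K$ over this set has mean at least $N/16$. It is a sum of $N$ independent nonnegative terms, each $O(1/\delta)$ by (6). By the Chernoff bound, it is at least $N/32$ except with probability $e^{-cN\delta}$.

Take a union bound over the at most $2^\mu$ such sets. Except with probability $e^{-c\mu}$, at least $\mu/8$ good blocks have
$$U_K\ge d_KN/(4\mu)\gtrsim\sigma(g)^2N/\mu.\tag{7}$$

**Anti-concentration:** For good $K$ and $i\in I_K$, leave the position of $x_i$ within the interior of $K$ random, and condition on everything else. The variables $Z_K=2NB_N(g,\Lambda_K)$ are then independent over the good blocks. Each is a constant plus the independent terms
$$\big(g_K-g(y_i)+\omega_Kz_i\big)(1-|z_i|),\qquad i\in I_K .$$
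Here $z_i$ is uniform on a symmetric grid in $(-1,1)$, and $\omega_K$ is the rescaled slope of $g$ on $K$.

The even and odd parts of such a term are uncorrelated. So its variance is at least a constant times $(g_K-g(y_i))^2+\omega_K^2$, which is at least half its squared maximum. It follows that $\mathbb EZ_K^2\gtrsim U_K$ and $\mathbb EZ_K^4\lesssim(\mathbb EZ_K^2)^2$. By the Paley–Zygmund inequality, $Z_K^2\gtrsim U_K$ with constant probability. Independence and (7) prove the claim.

**Uniformity in $g$:** At most $1/\delta\le N$ atoms are wider than $\delta$. So, modulo constants, $\mathcal G$ is a union of at most $(N+1)^m$ spaces of dimension at most $m+1$.

By (6), $|B_N(g,\Lambda_K)|\lesssim\sqrt N\sigma(g)$. It therefore suffices to apply the claim on a $cN^{-3/2}$-net of each $\sigma$-unit sphere. These nets have $e^{O(m\log N)}$ points in total. For large $C'$, with probability at least $1-1/(2N)$, the claim holds for all nonconstant $g\in\mathcal G$ with $c$ halved.

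By the Chernoff bound, with probability at least $1-1/(2N)$, every dyadic interval of length $\delta$ contains $O(N\delta)$ training endpoints.

**The run of the algorithm:** Suppose that $t<m$ and all atoms in $S_t$ are wider than $\delta$. Then $R_t\in\mathcal G$, and $R_t$ is nonconstant because it has a kink at $b$. Some block has score at least
$$c\,\sigma(R_t)\,\mu^{-s-1/2}N^{-1/2}.$$
By (6) and the endpoint count, an atom of width at most $\delta$ has score
$$O\big(\delta^s\cdot\sigma(R_t)\delta^{-1/2}\cdot\delta\big)=O\big(\sigma(R_t)\,\delta^{s+1/2}\big).$$
For small $c'$, the second quantity is smaller than the first. Hence the first $m$ selections are all wider than $\delta$.

Each $F_t$ with $t\le m$ is thus linear on the dyadic interval of length $\delta$ containing $b$. At $b$, the function $F$ differs from its chord over that interval by at least $3H\delta/16$. So $\mathrm{err}_\infty\ge3H\delta/16$, which gives the stated bound. ∎

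### B.2 Proof of Theorem 5

Let $\mu\in[18m,36m)$ be a power of two. Let $\Lambda_1,\dots,\Lambda_\mu$ be the hats of length $1/\mu$, in order. Take
$$F(x)=\frac12\mathbf 1[x\ge b]+\frac x2+\frac1{4\mu}\sum_j(-1)^j\Lambda_j(x).$$
This function is nondecreasing, and $M=1$.

For $t\le m$, the iterate $F_t$ has at most $3m$ kinks. So $F_t$ and the step function are both linear across the supports of some three consecutive hats. The combination $v=\Lambda_{j-1}-2\Lambda_j+\Lambda_{j+1}$ of these hats is orthogonal to linear functions. Therefore
$$|B(R_t,v)|=\langle\Lambda_j,\Lambda_j\rangle/\mu\gtrsim\mu^{-2}.$$
It follows that $\tau_t>\theta:=cm^{-2-s}$ for all $t\le m$.

Apply Theorem 1(b) with this $\theta$ and the partition $\mathcal P_\beta$ of Appendix A.4, where $\beta=\theta/C$. The first $m$ selected atoms all have width at least a constant times $m^{-(2+s)/(1+s)}$.

Hence $F_t$ and the sawtooth are both linear on a dyadic interval $I\ni b$ of length $\delta\asymp m^{-(2+s)/(1+s)}$. Since $r\ge Cm^2$, we have $r\delta\ge8$.

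On $I$, the function $R_t-\mathbb ER_t$ is linear except for a jump of $1/2$. Its second difference across the jump is $1/2$, so one of its values there is at least $1/8$ in absolute value. Both linear pieces have length at least $\delta/8$. By (2), $\mathrm{err}_2^2\gtrsim\delta$. ∎

### B.3 Proof of Proposition 6

For $1\le i\le q$, put $z_i=1/2+(2i-1)/r$ and $a_i=2-i/q$. Each indicator $\mathbf 1_{z_i}$ is an atom of the smallest width $2/r$. Let
$$u_j=q^2\,\mathbf 1_{1/2}+\sum_{i=j}^q(-1)^ia_i\mathbf 1_{z_i},\qquad F(x)=Gx+u_1(x).$$
For large $G$, the function $F$ is increasing. The first selected atom is then the ramp, because against the function $x$ the ramp scores at least $1/6$, while a hat scores at most $|K|^{1/2}(1-|K|)/4<1/10$.

Suppose the ramp and the atoms at $z_1,\dots,z_{j-1}$ have been selected. The centred residual vanishes at those points. Elsewhere it equals $u_j$ minus its least-squares linear fit on the remaining points, and that fit is $O(q^2/r)$ uniformly. The point $1/2$ is seen by no hat except $\Lambda_{[0,1]}$. So for every hat,
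$$(r+1)B(R,\Lambda_K)=\sum_{i\ge j}(-1)^ia_i\Lambda_K(z_i)+O(q^2|K|).$$

The sequence $a_i\Lambda_K(z_i)$ is log-concave on its support, and hence unimodal. Its alternating sum is therefore at most its maximum in absolute value, and so at most $a_j$. The scores, multiplied by $r+1$, are:

- at least $(2/r)^s\big(a_j-O(q^2/r)\big)$ for the atom at $z_j$;
- at most $(2/r)^s\big(a_j-1/q+O(q^2/r)\big)$ for other atoms of width $2/r$;
- at most $(4/r)^sa_j+O(q^2)$ for wider atoms.

Since $q^3=o(r)$ and $q^2\le c^2r^{|s|}$, the atom at $z_j$ is selected next. So throughout the first $q$ steps, the error on the query $(1/2-1/r,\,1/2)$ is at least $q^2/2$.

Now take the partition of Appendix A.3 with the single boundary $1/2$, with $\delta=1/r$ and constant $\Delta$. It has $O(\log r)$ cells, and this query is one of them. Cells containing a point $z_i$ have length $O(q/r)$, so $\rho\lesssim(q/r)^{1+s}$. Theorem 1(c) would bound the error on the query by $O(\rho r^{1+s})=O(q)$.

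For exactly unit-norm columns, the ramp is selected first by Cauchy–Schwarz. A hat spanning $2t$ grid steps has
$$(r+1)B(\Lambda_K,\Lambda_K)=\frac{2t}3+\frac1{3t}-\frac{t^2}{r+1}.$$
So the weights are comparable to $|K|^{-1/2}$, and the weight of the narrowest hats exceeds all other hat weights by a fixed factor. These are the only properties used above. ∎
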